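# Sharp Limits on Feature-Space Representations of Generalized Correntropy

Claude

*Autonomous unpublished manuscript*

***Abstract*—For shape parameter $\alpha\le 2$, the generalized correntropic loss is a mean square error in a feature space. We ask whether it can be written, exactly or up to a factor $D$, as a mean $p$-power error in an $L_p$ feature space, $1\le p<\infty$. For scalar errors and $\alpha>2$, an exact representation exists for $p\ge2\alpha$ but not for $p=\alpha$. For $n$-dimensional errors and the product generalized Gaussian kernel, we find the order of growth of the least $D$ for every fixed $\alpha$ and $p$. It is $n^{1-2/\alpha}$ for $2<\alpha\le p$ and $\log n/\log\log n$ for $1<\alpha=p<2$. The least $D$ is infinite for $p<\alpha$ and bounded in the remaining cases. As a consequence, the metric $\min(\|x-y\|,1)$ on $\ell_p$ has no bi-Lipschitz embedding into $L_p$ when $1<p<2$.**

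***Key Words:*** *Generalized correntropy; correntropy induced metric; feature map; distortion; truncated metric.*

## I. INTRODUCTION

Much of the appeal of correntropy comes from having two interpretations. In the input space it gives a bounded loss that discounts outliers. In the feature space of the Gaussian kernel, the same loss is an ordinary mean square error [2]. The second interpretation yields the correntropy induced metric and connects robust filtering with kernel methods.

Chen, Xing, Zhao, Zheng and Príncipe [1] replaced the Gaussian kernel by a generalized Gaussian density with shape parameter $\alpha$. Their Properties 5 and 6 and their equation (9) retain the feature-space interpretation for $\alpha\le2$, where the kernel is positive definite. The later multi-kernel extension [3] has the same restriction. Yet some of the best simulation results in [1] use $\alpha=6$. Also, Property 7 and Theorem 3 of [1] show that the generalized correntropic loss (GC-loss) behaves like an $\alpha$-th power on small errors. This suggests an improvement: the GC-loss might be a mean $\alpha$-power error in an $L_\alpha$ feature space, or at least a mean $p$-power error for some $p$. Reference [1] treats scalar errors, but its mean square representation passes unchanged to product kernels in any dimension. One would want the same of an improved representation.

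The closest earlier results concern truncated metrics, since the GC-loss of the product kernel is comparable to the $\alpha$-th power of the $\ell_\alpha$ distance truncated at 1. Truncated $\ell_2$ embeds bi-Lipschitzly into $L_2$ by Schoenberg's theory [4], and truncated $\ell_1$ embeds into $L_1$; see Mendel and Naor [6]. For $p>2$, truncated $\ell_p$ does not embed into $L_p$. The reason is that bounded subsets of $L_p$ embed uniformly into Hilbert space through the Mazur map, while $\ell_p$ does not [7], [8]. For $1<p<2$, stable random variables give an embedding with a logarithmic loss [5]. Whether a bounded-distortion embedding exists in this range goes back to Mendel and Naor [5], [6] and, as far as we know, has remained open.

In this work we determine how far the feature-space interpretation extends. For scalar errors it extends exactly to every $\alpha>2$ with order $2\alpha$, but not with order $\alpha$. For the product kernel in dimension $n$ we prove two lower bounds, each matched by a construction.

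1. If $\alpha>2$, every fixed order $p\ge\alpha$ loses a factor of order $n^{1-2/\alpha}$.
2. If $1<\alpha<2$, the order $p=\alpha$ loses a factor of order $\log n/\log\log n$, although every fixed $p>\alpha$ loses only a constant.

The first result makes the known qualitative obstruction sharp. The second answers the truncation question for $1<p<2$ in the negative, with the exact rate.

Section II defines the representations and gives their basic properties. Sections III and IV treat $\alpha>2$ and $1<\alpha<2$. Section V collects the consequences, and Section VI concludes.

## II. FEATURE MAPS OF ORDER $p$

### *A. Definition*

For $x\in\mathbb R^n$ write $|x|_\alpha=(\sum_j|x_j|^\alpha)^{1/\alpha}$. The symbol $\|\cdot\|_p$ denotes the norm of a real $L_p$ space. The product of $n$ generalized Gaussian densities is a multiple of $\exp(-\lambda|x|_\alpha^\alpha)$. Rescaling removes both $\lambda$ and the normalizing constant, so the GC-loss between random vectors $X$ and $Y$ becomes $\mathbf E[J(X-Y)]$, where

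$$J(x)=1-\exp\left(-|x|_\alpha^\alpha\right).\tag{1}$$

With $\tau(x)=\min(|x|_\alpha^\alpha,1)$, we have

$$(1-e^{-1})\,\tau(x)\le J(x)\le\tau(x).\tag{2}$$

Let $1\le p<\infty$. A *feature map of order $p$ with distortion $D$* is a map $\varphi:\mathbb R^n\to L_p(\Omega)$, on any measure space $\Omega$, such that

$$J(x-y)\le\|\varphi(x)-\varphi(y)\|_p^p\le D\,J(x-y)\qquad\text{for all }x,y\in\mathbb R^n.\tag{3}$$

Equivalently, $\mathbf E\|\varphi(X)-\varphi(Y)\|_p^p$ lies between the GC-loss and $D$ times the GC-loss for every joint distribution. The map is *exact* if $D=1$. Let $D_n(\alpha,p)$ be the infimum of the possible distortions, with value $\infty$ if there is no such map. Equation (9) of [1] gives $D_1(\alpha,2)=1$ for $\alpha\le2$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\alpha$ and $p$. Logarithms are natural. We use three classical facts.

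**F1** [8]: Every separable Hilbert space is linearly isometric to a subspace of $L_p$.

**F2** [4]: If $\kappa$ is a continuous real positive definite function on $\mathbb R^n$ with $\kappa(0)=1$, and $0<s\le1$, then some map $\phi$ into a separable Hilbert space satisfies $\|\phi(x)-\phi(y)\|^2=(1-\kappa(x-y))^s$. The function $\exp(-|x|_\alpha^\alpha)$ is positive definite for $0<\alpha\le2$.

**F3** [9], [11]: If $Y_1,\dots,Y_n$ are independent symmetric random variables with sum $S$, then

$$\mathbf E|S|^q\le\sum_j\mathbf E|Y_j|^q\qquad(1\le q\le2),\tag{4}$$

$$\Pr\{|S|>t\}\ge\tfrac12\Pr\{\max_j|Y_j|>t\}\qquad(t>0),\tag{5}$$

$$\mathbf E|S|^q\asymp\sum_j\mathbf E|Y_j|^q+\Big(\sum_j\mathbf EY_j^2\Big)^{q/2}\qquad(q\ge2).\tag{6}$$

Here (5) is Lévy's inequality and (6) is Rosenthal's inequality, whose constants depend only on $q$.

### *B. Properties*

Properties 1, 2, 5 and 6 use standard arguments and are included for completeness.

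*Property 1:* If $p<\alpha$, then $D_n(\alpha,p)=\infty$.

*Proof:* Divide the segment from $x$ to $y$ into $k$ equal parts. By (3) and the triangle inequality,
$$\|\varphi(x)-\varphi(y)\|_p\le D^{1/p}k^{1-\alpha/p}|x-y|_\alpha^{\alpha/p}.$$
Letting $k\to\infty$ shows that $\varphi$ is constant, which contradicts (3). ∎

*Property 2:* An exact feature map exists in every dimension if $\alpha\le2\le p$ or $\alpha=p=1$.

*Proof:* In the first case apply F2 with $s=2/p$, and then F1. In the second, cut each coordinate axis at the points of an independent unit-rate Poisson process. Give the resulting boxes independent random signs, and let $\varphi(x)$ be the sign of the box containing $x$. Then $\mathbf E|\varphi(x)-\varphi(y)|$ is the probability that the two boxes differ, which is $1-\exp(-|x-y|_1)$. This is the random binning construction of [12]. ∎

The next two properties concern the scalar kernel of [1] outside the positive definite range.

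*Property 3:* If $n=1$, $\alpha>2$ and $p\ge2\alpha$, an exact feature map of order $p$ exists.

*Proof:* See Appendix A.

*Property 4:* If $n=1$ and $\alpha>2$, no exact feature map of order $\alpha$ exists.

*Proof:* See Appendix B.

Our remaining constructions apply a scalar feature map to a random projection of the input, as in [5] and [12].

*Property 5:* Let $\xi$ be a random vector in $\mathbb R^n$.

1) For $0<r\le p$, there is a map $\varphi$ into an $L_p$ space with
$$\|\varphi(x)-\varphi(y)\|_p^p\asymp\mathbf E\min\left(|\xi^T(x-y)|^r,1\right).\tag{7}$$

2) Suppose that $p\ge\alpha$, $A\ge1$, $\delta>0$, and that every $u$ with $|u|_\alpha=1$ satisfies
$$\mathbf E|\xi^Tu|^\alpha\le A,\qquad \mathbf E\min\left(|\xi^Tu|^\alpha,1\right)\ge\delta.\tag{8}$$
Then $D_n(\alpha,p)\lesssim A/\delta$.

*Proof:* Since $2r/p\le2$, F1 and F2 give a bounded continuous map $\phi:\mathbb R\to L_p$ with
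$$\|\phi(s)-\phi(t)\|_p^p=\left(1-\exp(-|s-t|^{2r/p})\right)^{p/2}\asymp\min(|s-t|^r,1).$$
Set $\varphi(x)=\phi(\xi^Tx)$, viewed as a function on the product of the two underlying measure spaces. This proves (7).

For 2), take $r=\alpha$. Write $x=tu$ with $t\ge0$ and $|u|_\alpha=1$, and put $Z=|\xi^Tu|^\alpha$. Since $\min(t^\alpha Z,1)\ge\min(t^\alpha,1)\min(Z,1)$, we have
$$\delta\,\tau(x)\le\mathbf E\min(t^\alpha Z,1)\le\min(At^\alpha,1)\le A\,\tau(x).$$
Now use (2) and rescale $\varphi$. ∎

*Remark 1:* Concatenating $N$ copies of a scalar feature map represents the empirical GC-loss $\hat J$ of $N$ samples with the same distortion. Thus, for $\alpha>2$, the quantity $\hat J^{1/(2\alpha)}$ is exactly an $L_{2\alpha}$ distance. This gives a counterpart of Property 6 of [1] for all these shape parameters. The quantity $\hat J^{1/\alpha}$, which appears in Property 7 of [1], is not an $L_\alpha$ distance. By (7) with $\xi=1$, it is within a constant factor of one, independently of $N$.

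*Property 6:* If $\alpha<2$ and $p>\alpha$, then $D_n(\alpha,p)\lesssim1$.

*Proof:* Let the entries of $\xi$ be independent standard symmetric $\alpha$-stable variables. Then $\xi^Tx$ has the law of $|x|_\alpha\xi_1$, and $\Pr\{|\xi_1|>t\}\asymp\min(1,t^{-\alpha})$ [13]. Hence
$$\mathbf E\min(|\xi^Tx|^p,1)\asymp\int_0^1\min\left(1,|x|_\alpha^\alpha\,t^{-\alpha/p}\right)dt.$$
The integral lies between $\tau(x)$ and $\frac{p}{p-\alpha}\tau(x)$. Apply (7) with $r=p$. ∎

Both lower bounds start from the following form of averaging over translations, a standard device in embedding theory [7], [8]. For a function $f$ on $\mathbb R^n\times\Omega$, write $\Delta_yf(x,\omega)=f(x+y,\omega)-f(x,\omega)$.

*Property 7:* Suppose that $p\ge\alpha$ and that (3) holds. Then there are a $\sigma$-finite space $\Omega$ and a function $f\in L_p(\mathbb R^n\times\Omega)$ such that

$$\|f\|_p^p\le D,\qquad\|\Delta_yf\|_p^p\le2^pD\,\tau(y)\quad\text{for all }y,\tag{9}$$

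$$\|\Delta_yf\|_p^p\ge\tfrac12\quad\text{whenever }|y|_\alpha=1.\tag{10}$$

*Proof:* See Appendix C.

## III. SHAPE PARAMETERS ABOVE TWO

*Theorem 1:* If $2<\alpha\le p<\infty$, then for all $n\ge1$,
$$D_n(\alpha,p)\asymp n^{1-2/\alpha}.\tag{11}$$

### *A. Lower bound*

Let $f$ be as in Property 7, and let $\mathbf e_1,\dots,\mathbf e_n$ be the coordinate vectors. Define a continuous seminorm on $L_p(\mathbb R^n\times\Omega)$ by
$$[u]=\Big(\sum_{j=1}^n\|\Delta_{\mathbf e_j}u\|_p^p\Big)^{1/p}.$$
By (10), $[f]^p\ge n/2$. We bound $[f]$ from above by splitting $f$ into frequency bands.

Let $P_tu(x,\omega)=\mathbf E\,u(x+\sqrt t\,g,\omega)$, where $g$ is a standard Gaussian vector. First consider functions of $x$ alone, and the operator
$$u\mapsto(\Delta_{\mathbf e_j}P_tu)_{j\le n}$$
from $L_q(\mathbb R^n)$ to $L_q(\mathbb R^n\times\{1,\dots,n\})$. For $q=\infty$ its norm is at most 2. For $q=2$, Plancherel's theorem bounds its squared norm by
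$$\sup_{\zeta\in\mathbb R^n}\sum_j|e^{\mathrm i\zeta_j}-1|^2e^{-t|\zeta|_2^2}\le\sup_\zeta|\zeta|_2^2e^{-t|\zeta|_2^2}\le\frac1t.$$
By the Riesz–Thorin theorem [14], its norm for $q=p$ is at most $2^{1-2/p}t^{-1/p}$. Applying this for each $\omega$ and integrating gives
$$[P_tu]\le2t^{-1/p}\|u\|_p.\tag{12}$$
Also, by Jensen's inequality and (9),
$$\|f-P_tf\|_p^p\le\mathbf E\|\Delta_{\sqrt tg}f\|_p^p\le2^pD\,n\,t^{\alpha/2}\,\mathbf E|g_1|^\alpha.\tag{13}$$

Put $t_k=2^{-k}n^{-2/\alpha}$, so that $nt_k^{\alpha/2}=2^{-k\alpha/2}$. We have $P_{t_{k-1}}=P_{t_k}P_{t_k}$, and $P_{t_k}f\to f$ in $L_p$ by (13). Therefore
$$f=P_{t_0}f+\sum_{k\ge1}P_{t_k}(f-P_{t_k}f).$$
Using (9), (12) and (13), we obtain
$$[f]\lesssim\left(\frac D{t_0}\right)^{1/p}\Big(1+\sum_{k\ge1}2^{-k(\alpha/2-1)/p}\Big).$$
The series converges because $\alpha>2$. Hence $n/2\le[f]^p\lesssim Dn^{2/\alpha}$, which is the lower bound in (11).

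### *B. A matching feature map*

Put $\rho=n^{2/\alpha-1}$. Let the entries of $\xi$ be independent, equal to $1$ and $-1$ with probability $\rho/2$ each, and equal to $0$ otherwise.

Fix $u$ with $|u|_\alpha=1$, and put $Z=|\xi^Tu|^\alpha$ and $\sigma^2=\rho|u|_2^2$. Hölder's inequality gives $\sigma\le1$. Since all $|u_j|\le1$, inequality (6) with $q=\alpha$ and $q=2\alpha$ gives
$$\mathbf EZ\asymp\rho+\sigma^\alpha\le2,\qquad\mathbf EZ^2\lesssim\rho+\sigma^{2\alpha}\le\rho+\sigma^\alpha.$$
Thus $\mathbf EZ^2\le C\,\mathbf EZ$ for some $C\ge1$ depending only on $\alpha$. The elementary bound $\min(z,C)\ge z-z^2/(4C)$ now yields
$$\mathbf E\min(Z,1)\ge\frac1C\,\mathbf E\min(Z,C)\ge\frac3{4C}\,\mathbf EZ\gtrsim\rho.$$
So (8) holds with $A\lesssim1$ and $\delta\gtrsim\rho$. Property 5 gives $D_n(\alpha,p)\lesssim n^{1-2/\alpha}$, and Theorem 1 follows. ∎

*Remark 2:* For scalar errors, raising the order to $2\alpha$ removes all distortion (Property 3). For vector errors, no fixed order improves the exponent in (11).

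## IV. SHAPE PARAMETERS BETWEEN ONE AND TWO

*Theorem 2:* If $1<\alpha<2$, then for all $n\ge16$,
$$D_n(\alpha,\alpha)\asymp\frac{\log n}{\log\log n}.\tag{14}$$

Throughout this section, $p=\alpha$ and $L=\log n$.

### *A. Lower bound*

We test the feature map on unit vectors with $k$ nonzero entries of equal magnitude. Each $k$ mainly detects partial derivatives of one size. Smaller derivatives cancel because $p<2$. Larger ones are discounted because the map is bounded and $p>1$. Widely separated values of $k$ therefore use disjoint parts of the gradient. This is a nonlinear relative of Rosenthal's theorem that, for $1<p<2$, the $L_1$ and $L_p$ norms cannot be equivalent on a copy of $\ell_p$ in $L_p[0,1]$ [10].

The discount is measured by
$$\Theta(a,v)=|v|\min(|v|,a)^{p-1},\qquad a\ge0,\ v\in\mathbb R.$$

*Lemma 1:* Every continuously differentiable function $u:[0,1]\to\mathbb R$ satisfies
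$$|u(1)-u(0)|^p\le4^p\int_0^1\Theta(|u(t)|,u'(t))\,dt.\tag{15}$$

*Proof:* See Appendix D.

Define
$$\gamma=\min\left(1-\frac p2,\ 1-\frac1p\right)>0,\qquad K=\lceil L^{1/\gamma}\rceil,\qquad M=\left\lfloor\frac L{2\log K}\right\rfloor+1.$$
Since $L>2.7$ and $K\ge3$, we have
$$M\le L\le K^\gamma,\qquad M\gtrsim L/\log L.\tag{16}$$
For $0\le i<M$, put $k_i=K^{2i}$, so that $k_i\le n$. Let $y^{(i)}$ be supported on a uniformly random set of $k_i$ coordinates, where its entries are $\pm k_i^{-1/p}$ with independent fair signs. Then $|y^{(i)}|_p=1$.

*Lemma 2:* For all $a\ge0$ and $g\in\mathbb R^n$,
$$\sum_{i=0}^{M-1}\mathbf E\,\Theta\left(a,g^Ty^{(i)}\right)\le3^{p+1}\Big(a^p+\frac1n\sum_j|g_j|^p\Big).\tag{17}$$

*Proof:* Denote the last bracket by $b^p$. We may assume $b>0$. Put $z_j=|g_j|^p/b^p$, so that $\frac1n\sum_jz_j\le1$.

Fix $i$ and write $k=k_i$. Split $g^Ty^{(i)}=v_1+v_2+v_3$ according to the index sets
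$$I_1=\{j:z_j\le k/K\},\quad I_2=\{j:k/K<z_j\le kK\},\quad I_3=\{j:z_j>kK\}.$$
The function $\Theta$ is nondecreasing in $a$ and in $|v|$, and $\Theta(b,3v)\le3^p\Theta(b,v)$. Since $a\le b$,
$$\Theta(a,v_1+v_2+v_3)\le3^p\left(|v_1|^p+|v_2|^p+b^{p-1}|v_3|\right).\tag{18}$$

Each coordinate belongs to the support with probability $k/n$. For the small entries, independence of the signs gives
$$\mathbf Ev_1^2=b^2k^{1-2/p}\,\frac1n\sum_{j\in I_1}z_j^{2/p}\le b^2k^{1-2/p}(k/K)^{2/p-1}=b^2K^{1-2/p}.$$
Hence $\mathbf E|v_1|^p\le b^pK^{p/2-1}\le b^pK^{-\gamma}$.

For the large entries, the triangle inequality gives
$$b^{p-1}\mathbf E|v_3|\le b^pk^{1-1/p}\,\frac1n\sum_{j\in I_3}z_j^{1/p}\le b^pk^{1-1/p}(kK)^{1/p-1}\le b^pK^{-\gamma}.$$

For the middle entries, we apply (4) conditionally on the support and get
$$\mathbf E|v_2|^p\le b^p\,\frac1n\sum_{j\in I_2}z_j.$$
The intervals $(K^{2i-1},K^{2i+1}]$ that define $I_2$ are disjoint for different $i$. The middle terms therefore sum over $i$ to at most $b^p$.

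By (18), the left side of (17) is at most $3^pb^p(1+2MK^{-\gamma})$. By (16), this is at most $3^{p+1}b^p$. ∎

Now take $f$ from Property 7 and convolve it in $x$ with a smooth, compactly supported probability density. This preserves (9). If the support is small enough, the change in $f$ is arbitrarily small in $L_p$, so (10) holds with $1/3$ in place of $1/2$. The new function, still denoted by $f$, is smooth in $x$ for almost every $\omega$. Applying Fatou's lemma to the difference quotients in (9) gives
$$\|\partial_jf\|_p^p\le2^pD,\qquad j=1,\dots,n.\tag{19}$$

Let $|y|_p=1$. Apply Lemma 1 to $t\mapsto f(x+ty,\omega)$ and integrate over $(x,\omega)$. By translation invariance of Lebesgue measure,
$$\frac13\le\|\Delta_yf\|_p^p\le4^p\int_{\mathbb R^n\times\Omega}\Theta\left(|f|,y^T\nabla f\right).$$
Substitute $y=y^{(i)}$, take expectations, and sum over $i$. Lemma 2, applied at each point with $a=|f|$ and $g=\nabla f$, gives
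$$\frac M3\le4^p3^{p+1}\Big(\|f\|_p^p+\frac1n\sum_j\|\partial_jf\|_p^p\Big)\le4^p3^{p+1}(1+2^p)D,$$
where the last step uses (9) and (19). By (16), $D\gtrsim L/\log L$.

### *B. A matching feature map*

Let the entries of $\xi$ be independent and symmetric, with
$$|\xi_j|^\alpha=\min\left(n,\frac1{LU_j}\right),\qquad U_j\text{ uniform on }(0,1).$$
Then $\Pr\{|\xi_j|^\alpha>t\}=1/(Lt)$ for $1/L\le t<n$, and
$$\mathbf E|\xi_j|^\alpha=\frac{1+L+\log L}L\le2.$$
Fix $u$ with $|u|_\alpha=1$. By (4), $\mathbf E|\xi^Tu|^\alpha\le2$.

Let $I=\{j:|u_j|^\alpha>1/(2n)\}$, so that $\sum_{j\in I}|u_j|^\alpha\ge1/2$. For $1/L\le t\le1/2$ and $j\in I$, the ratio $t/|u_j|^\alpha$ lies in $[1/L,n)$. Hence
$$\sum_{j\in I}\Pr\{|\xi_ju_j|^\alpha>t\}=\sum_{j\in I}\frac{|u_j|^\alpha}{Lt}\ge\frac1{2Lt}.$$
By independence and (5),
$$\Pr\{|\xi^Tu|^\alpha>t\}\ge\frac12\left(1-e^{-1/(2Lt)}\right)\ge\frac1{8Lt}.$$
Integrating over $1/L\le t\le1/2$ gives
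$$\mathbf E\min(|\xi^Tu|^\alpha,1)\ge\frac{\log(L/2)}{8L}\gtrsim\frac{\log L}L.$$
Property 5 yields $D_n(\alpha,\alpha)\lesssim L/\log L$, and Theorem 2 follows. ∎

## V. CONSEQUENCES

Properties 1, 2 and 6, together with Theorems 1 and 2, cover all parameter values.

*Corollary 1:* For fixed $\alpha>0$ and $1\le p<\infty$, and for $n\ge16$, the least distortion for the product kernel is as follows.

| Parameters | Order of $D_n(\alpha,p)$ |
|---|---|
| $p<\alpha$ | $\infty$ |
| $\alpha\le2$ and $p>\alpha$ | $1$ |
| $p=\alpha\in\{1,2\}$ | $1$ |
| $1<p=\alpha<2$ | $\log n/\log\log n$ |
| $2<\alpha\le p$ | $n^{1-2/\alpha}$ |

The bi-Lipschitz distortion of an injective map is the product of its Lipschitz constant and that of its inverse.

*Corollary 2:* For $n\ge16$, the least bi-Lipschitz distortion of the metric space $(\mathbb R^n,\min(|x-y|_p,1))$ into $L_p$ is of order
$$\left(\frac{\log n}{\log\log n}\right)^{1/p}\quad\text{for }1<p<2,\qquad\qquad n^{(p-2)/p^2}\quad\text{for }2<p<\infty.$$
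In particular, for $1\le p<\infty$, truncated $\ell_p$ embeds bi-Lipschitzly into $L_p$ only in the two known cases $p=1$ and $p=2$.

*Proof:* The metric equals $\tau(x-y)^{1/p}$ with $\alpha=p$. By (2), its least distortion is comparable to $D_n(p,p)^{1/p}$. Truncated $\ell_p$ contains all of these spaces isometrically. ∎

*Remark 3:* Corollary 1 holds for every loss within dimension-free constant factors of $\tau$, such as $|x|_\alpha^\alpha/(1+|x|_\alpha^\alpha)$. Changing the saturation profile in this way does not avoid the lower bounds.

*Remark 4:* The way the channels are combined does matter. A sum of scalar GC-losses has bounded distortion for every $p\ge\alpha$, by Property 5 and concatenation. The growth in Corollary 1 arises when the $\ell_\alpha$ norm of the whole error vector is saturated, as it is by the product kernel.

## VI. CONCLUSION

The feature-space interpretation of generalized correntropy extends exactly to scalar errors with $\alpha>2$ at order $2\alpha$, but not at order $\alpha$. For the product kernel, we found the order of growth of the least distortion for every shape parameter and every finite order $p\ge1$. Among shapes $\alpha\ge1$, only the Laplace and Gaussian kernels have representations of order $\alpha$ with dimension-free distortion. These results concern the representation of the cost and do not restrict the convergence of the adaptive algorithm in [1]. We have not determined which orders between $\alpha$ and $2\alpha$ allow an exact scalar representation when $\alpha>2$.

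## APPENDIX A
## PROOF OF PROPERTY 3

For $t\ge0$ let $\psi(t)=(1-e^{-t^\alpha})^{1/\alpha}$. With $s=t^\alpha>0$,
$$\psi'(t)=\left(\frac s{e^s-1}\right)^{1-1/\alpha}e^{-s/\alpha}.$$
Both factors are positive and decreasing, so $\psi$ is concave and increases from 0 to 1. Since $2\alpha/p\le1$, the same is true of $\psi^{2\alpha/p}=J^{2/p}$.

Pólya's criterion [13] states that an even continuous function is positive definite if it equals 1 at the origin, is convex on $[0,\infty)$, and tends to 0 at infinity. It applies to $1-J^{2/p}$. By F2 with exponent 1 and by F1, there is a map into $L_p$ with $\|\varphi(x)-\varphi(y)\|_p^2=J(x-y)^{2/p}$. This map is exact. ∎

## APPENDIX B
## PROOF OF PROPERTY 4

Let $p=\alpha>2$, and let $m(a)=|a|^{p/2}\operatorname{sign}(a)$ be the Mazur map. For real $a,b$,
$$|a-b|^p\lesssim(m(a)-m(b))^2\lesssim\frac{|a|^p+|b|^p}2-\left|\frac{a+b}2\right|^p.\tag{B.1}$$
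To check this, use symmetry and homogeneity to reduce to $b=1$ and $-1\le a<1$. All three expressions are then continuous and positive. As $a\to1$, the first has order $(1-a)^p$ and the other two have order $(1-a)^2$.

Suppose that $\varphi$ is exact. For an integer $k\ge2$, put $h=1/k$ and
$$u_i=\frac{\varphi((i+1)h)-\varphi(ih)}h,\qquad0\le i<k.$$
Then $\|u_i\|_p^p=J(h)/h^p\le1$, and for $i<k-1$,
$$\left\|\frac{u_i+u_{i+1}}2\right\|_p^p=\frac{J(2h)}{(2h)^p}\ge1-\frac{(2h)^p}2.$$
Integrating the second inequality in (B.1) gives $\|m(u_{i+1})-m(u_i)\|_2\lesssim h^{p/2}$. The triangle inequality and the first inequality in (B.1) then give
$$\max_i\|u_i-u_0\|_p^p\lesssim(kh^{p/2})^2=h^{p-2}.$$
The right side tends to 0 as $k\to\infty$. Since $\varphi(1)-\varphi(0)$ is the average of the $u_i$, and $\|u_0\|_p\to1$, it follows that $\|\varphi(1)-\varphi(0)\|_p=1$. This contradicts $J(1)=1-e^{-1}$. ∎

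## APPENDIX C
## PROOF OF PROPERTY 7

Subtract a constant so that $\varphi(0)=0$. Then $\|\varphi(x)\|_p^p\le D$ for all $x$. By (3), $\varphi$ is continuous, so its range is separable. We may therefore take $\Omega$ to be $\sigma$-finite and identify $L_p(\mathbb R^n;L_p(\Omega))$ with $L_p(\mathbb R^n\times\Omega)$.

Choose a smooth, compactly supported $\chi\ge0$ with $\int\chi^p=1$. Put $\chi_R(x)=R^{-n/p}\chi(x/R)$ and $f(x,\cdot)=\chi_R(x)\varphi(x)$. Then $\|f\|_p^p\le D$, and
$$\Delta_yf(x,\cdot)=\chi_R(x)\big(\varphi(x+y)-\varphi(x)\big)+\big(\chi_R(x+y)-\chi_R(x)\big)\varphi(x+y).$$
The norm of the first term lies between $J(y)^{1/p}$ and $(DJ(y))^{1/p}$. The norm of the second is at most $D^{1/p}C_\chi|y|_\infty/R$, where $C_\chi=\sum_j\|\partial_j\chi\|_p$.

If $|y|_\alpha\le1$, then $|y|_\infty\le|y|_\alpha\le\tau(y)^{1/p}$, because $p\ge\alpha$. Choose $R$ so large that
$$D^{1/p}C_\chi/R\le(1-e^{-1})^{1/p}-2^{-1/p}.$$
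By (2) and $D\ge1$, every $y$ with $|y|_\alpha\le1$ then satisfies
$$(\tau(y)/2)^{1/p}\le\|\Delta_yf\|_p\le2(D\tau(y))^{1/p}.$$
For $|y|_\alpha>1$, the upper bound follows from $\|\Delta_yf\|_p\le2\|f\|_p$. This proves (9) and (10). ∎

## APPENDIX D
## PROOF OF LEMMA 1

Put $c=|u(1)-u(0)|/4$ and assume $c>0$. Let $w=u-\max(-c,\min(u,c))$. Then $w$ is Lipschitz, $|w(1)-w(0)|\ge2c$, and $|w'|\le|u'|\mathbf 1_{\{|u|\ge c\}}$ almost everywhere. Hence
$$\int_{\{|u|\ge c\}}|u'|\,dt\ge2c.$$
The set where $|u'|<c$ contributes at most $c$ to this integral. So the integral of $|u'|$ over $\{|u|\ge c,\ |u'|\ge c\}$ is at least $c$. On that set, $\Theta(|u|,u')\ge c^{p-1}|u'|$. Therefore $\int_0^1\Theta(|u|,u')\,dt\ge c^p$, which is (15). ∎
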